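# Maximizing Separable Sums with Bounded Weights in One Round of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel algorithms for unconstrained submodular maximization are usually measured against the serial ratio of 1/2. For general functions this ratio cannot be exceeded with polynomially many value queries, and it cannot be reached without adaptivity. We show that neither barrier applies to non-negative *separable sums* (a linear term plus concave functions of weighted counts) whose weights are integers bounded by a constant. The terms are unknown, and their number and size are arbitrary.

One round of polynomially many independent random queries determines a slightly smoothed copy of such a function on every set, to within any fixed fraction of the optimum. This gives a $(1-\varepsilon)$-approximation if computation is unlimited. In polynomial time it matches, up to $\varepsilon$, every ratio achievable from a full description of the function. For unit weights, which include max graph cut and set cover with costs, we prove a polynomial-time ratio of 0.52. Some bound on the weights is necessary: when they may be linear in the size of the ground set, ratios close to 1 need superpolynomially many queries.

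## 1 Introduction

The double greedy algorithm [2] maximizes a non-negative submodular function within a factor of 1/2, which is optimal for polynomially many value queries [3]. Each of its steps depends on the previous ones. Pan et al. [1] studied the cost of this dependence. Their coordination-free algorithm CF-2g gives up some of the guarantee, while their concurrency-control algorithm CC-2g keeps it by making processors wait.

For general functions, some such trade-off is unavoidable. One round of polynomially many queries cannot achieve more than 0.4955 [7], and ratio $1/2-\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ rounds in the worst case [6].

The objectives that Pan et al. analyze have more structure: they are separable sums [1, Appendix F]. We ask how much coordination between function evaluations such objectives need. When the weights are bounded, they need none. Processors can evaluate $F$ on independent random sets and pool the results once.

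Our contributions concern non-negative separable sums accessed only through a value oracle.

1. For bounded integer weights, one round of random queries determines a near-optimal solution (Theorem 5.1).
2. For the same class, the answers can be converted in polynomial time into an explicit instance with groups of constant size. Neither adaptivity nor a full description of $F$ improves the best polynomial-time ratio (Theorem 5.2).
3. For unit weights, one round and polynomial time give ratio 0.52, above the serial guarantee (Theorem 5.3).
4. The first result fails for large weights, even with unlimited adaptivity (Theorem 5.4).

These are complexity results. The exponents of the polynomials are large, and we do not parallelize the computation that follows the queries.

## 2 Submodular Maximization and Separable Sums

Let $V$ be a ground set of $N\ge2$ elements, and let $F^*=\max_A F(A)$. Write $w(A)=\sum_{j\in A}w_j$. The class $\mathcal S_W$ consists of the functions

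$$F(A)=M(A)+\sum_l g_l(w_l(A)),\qquad w_l\in\{0,1,\dots,W\}^V,$$

where $M$ is affine in the indicator vector of $A$ and each $g_l$ is concave. These functions are submodular. The support $S_l$ of $w_l$ is a *group*. An *explicit instance* lists $M$, the weights and the values of each $g_l$. Our algorithms receive only $N$, $W$ and an oracle for $F$.

**Example: max graph cut.** An edge $S_l$ contributes $2\min(1,|A\cap S_l|)-|A\cap S_l|$, so cut functions lie in $\mathcal S_1$. So do hypergraph cuts whose value on each hyperedge is concave in $|A\cap S_l|$.

**Example: set cover.** The function $\sum_l\min(1,|A\cap S_l|)-\lambda|A|$ lies in $\mathcal S_1$. So does every weighted coverage function minus costs, including facility location and independent-cascade influence spread.

**Example: concave features.** For arbitrary real $w\ge0$, the quantity $1-e^{-\tau w(A)}$ is the probability that $A$ meets a random set containing each $j$ independently with probability $1-e^{-\tau w_j}$. Integrating over $\tau$ shows that $\sqrt{w(A)}$ and $\log(1+w(A))$ also lie in $\mathcal S_1$.

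A *hinge* of height $\theta\in\{1,2,\dots\}$ is a function $[\theta-w(A)]_+$ or $[\theta-w(V\setminus A)]_+$ with $w\in\{0,\dots,W\}^V$. Every $F\in\mathcal S_W$ can be written as $M-\sum_l c_lh_l$, with $M$ affine, $c_l\ge0$ and $h_l$ a hinge of height $\theta_l$. The *cost* of this representation is $\|M\|_1+\sum_lc_l\theta_l$, where $\|\cdot\|_1$ sums the absolute values of the coefficients of a polynomial. Let $\|F\|$ be the least cost.

**Lemma 2.1.** If $F\in\mathcal S_W$ is non-negative, then $\|F\|\le14WF^*$.

All proofs are in the appendices.

## 3 CF-Learn: Coordination-Free Sampling

Fix $0<\varepsilon\le1/2$ and let $\sigma(\zeta)=1/(1+e^{-\zeta})$. Identify a set $A$ with its sign vector $s\in\{\pm1\}^V$, where $s_j=1$ iff $j\in A$. Let $f$ be the multilinear extension of $F$, and define

$$\Phi_F(s,u)=E_t\,f\big(\sigma(t+us_1),\dots,\sigma(t+us_N)\big),\qquad t\sim\mathcal N(0,1).$$

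For real $u$, this is the mean of $F$ on a random set: draw $t$, then include each $j$ independently with probability $\sigma(t+us_j)$.

- At $u=0$ the random set does not depend on $A$. We call it $R$ and use it as our query.
- At $u_0=\ln(1/\varepsilon)$ it is a slightly noisy copy of $A$. We call it $\mathrm{Perturb}(A)$ and write $\tilde F(A)=\Phi_F(s,u_0)$.

**Lemma 3.1.** For non-negative submodular $F$, we have $\max_A\tilde F(A)\ge(1-4\varepsilon)F^*$ and $E[F(R)]\ge F^*/8$.

We want to extrapolate from $u=0$ to $u=u_0$. For general submodular functions this is impossible: the hard instances of [3] reveal nothing until a query is already correlated with the optimum. The next lemma rules out such behavior in $\mathcal S_W$, because its bound does not depend on $N$.

**Lemma 3.2.** For $F\in\mathcal S_W$ and every $s$, the function $u\mapsto\Phi_F(s,u)$ is holomorphic on the strip $|\operatorname{Im}u|<\pi/(4W)$, and $|\Phi_F(s,u)|\le2\|F\|$ there.

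The shared variable $t$ is what makes this work. A hinge on a large group has a sharp kink. Since its weights are non-negative, shifting all coordinates together smooths the kink, whichever group it belongs to.

The map $u(\lambda)=W^{-1}\operatorname{artanh}\lambda$ sends the unit disc onto the strip, and sends $\lambda_0=\tanh(Wu_0)$ to $u_0$. Put

$$k=\big\lceil\varepsilon^{-2W}\ln(56W\varepsilon^{-2W-1})\big\rceil .$$

For a function $\psi(u)$, let $\mathcal T[\psi]$ be the degree-$k$ Taylor polynomial of $\psi(u(\lambda))$ at $\lambda=0$, evaluated at $\lambda_0$. Define $P_F(s)=\mathcal T[\Phi_F(s,\cdot)]$, which is linear in $F$. Write $s^I=\prod_{j\in I}s_j$.

**Lemma 3.3.** For $F\in\mathcal S_W$, we have $|P_F-\tilde F|\le\varepsilon\|F\|/(28W)$ on every set. Moreover,

$$P_F(s)=\sum_{|I|\le k}E\big[F(R)\,Y_I(t,R)\big]\,s^I,$$

where the weights $Y_I$ do not depend on $F$, are computable in polynomial time, and satisfy $|Y_I|\le4(4N)^k$.

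> **Algorithm 1: CF-Learn**
>
> 1. Set $m=\lceil64(8N^2)^{2k}/\varepsilon^4\rceil$.
> 2. **for** $r=1,\dots,m$ **do in parallel:** draw an independent copy $(t_r,R_r)$ of $(t,R)$ and query $F(R_r)$.
> 3. Set $Q(s)=\frac1m\sum_r\sum_{|I|\le k}F(R_r)Y_I(t_r,R_r)s^I$ and $U=\max_rF(R_r)$.
> 4. **return** $(Q,U)$.

## 4 CF-Solve: Fitting an Explicit Instance

The polynomial $Q$ need not be submodular, so we replace it by a separable sum. Checking that two polynomials are close on all sets is intractable in general. We match their coefficients instead, which the next lemma shows can be done with small groups. Call a hinge *$K$-small* if its height and its group size are at most $K$.

**Lemma 4.1.** There is a constant $K=K(W,\varepsilon)$ with the following property. For every hinge $h$ of height $\theta$, some non-negative combination $h'=\sum_lc_lh_l$ of $K$-small hinges satisfies

$$\sum_lc_l\theta_l\le\theta\qquad\text{and}\qquad\|P_h-P_{h'}\|_1\le\frac{\varepsilon\theta}{28W}.$$

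> **Algorithm 2: CF-Solve**
>
> 1. Run CF-Learn to obtain $(Q,U)$.
> 2. Minimize $\|P_G-Q\|_1$ over all representations $G=M-\sum_lc_lh_l$ that use $K$-small hinges and have cost at most $224WU$.
> 3. Set $\hat F=\tilde G+160\varepsilon U$.
> 4. Run an approximation algorithm for explicit instances on $\hat F$, obtaining a set $A$.
> 5. **return** $\mathrm{Perturb}(A)$.

Line 2 is a linear program of polynomial size for fixed $W$ and $\varepsilon$. Only line 1 queries $F$.

We describe both algorithms in exact arithmetic. Polynomially many bits suffice for the samples. The remaining irrational numbers are finitely many constants that depend on $W$ and $\varepsilon$, and rounding them costs an arbitrarily small multiple of $F^*$.

## 5 Analysis of Algorithms

### 5.1 Approximation of CF-Learn

**Theorem 5.1.** Let $F\in\mathcal S_W$ be non-negative. CF-Learn makes $N^{(1/\varepsilon)^{O(W)}}$ independent, identically distributed queries. With probability at least $1-\varepsilon$,

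$$|Q(A)-\tilde F(A)|\le\varepsilon F^*\qquad\text{for all }A\subseteq V.$$

If $A$ maximizes $Q$, then $E[F(\mathrm{Perturb}(A))]\ge(1-7\varepsilon)F^*$.

Maximizing $Q$ may take exponential time. This is to be expected, since $\mathcal S_1$ contains max graph cut.

### 5.2 Approximation of CF-Solve

**Theorem 5.2.** Fix $W$ and $\varepsilon$, and let $F\in\mathcal S_W$ be non-negative. CF-Solve computes, in polynomial time, an explicit $\hat F\in\mathcal S_W$ with groups of size at most $K$. With probability at least $1-2\varepsilon$,

$$\tilde F\le\hat F\le\tilde F+170\varepsilon F^*\quad\text{on all sets.}$$

If line 4 uses a randomized polynomial-time $\alpha$-approximation for explicit non-negative instances of $\mathcal S_W$, then the output has expected value at least $(\alpha-176\varepsilon)F^*$.

An explicit instance can simulate an oracle. So for each fixed $W$, the supremum of randomized polynomial-time ratios is the same in three models: one round of random queries, fully adaptive queries, and explicit input.

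### 5.3 Unit weights

**Theorem 5.3.** Explicit non-negative instances of $\mathcal S_1$ have a randomized polynomial-time 0.5207-approximation. Consequently, for every non-negative $F\in\mathcal S_1$, one round of value queries and polynomial time suffice to achieve expected value at least $0.52F^*$.

This covers every example in Section 2, and every sum of them, provided the total objective is non-negative.

### 5.4 Large weights

**Theorem 5.4.** There is an absolute constant $c>0$ with the following property. For even $N\to\infty$, no randomized algorithm making $\exp(o(N^{1/3}))$ adaptive value queries has ratio better than $1/(1+c)+o(1)$ on the non-negative functions in $\mathcal S_{N/2+1}$.

## 6 Related Work

**Parallel submodular maximization.** After [1], ratio $1/2-\varepsilon$ was obtained in a number of rounds independent of $N$ [4, 5], and then in the optimal number of rounds [6]. Graur et al. [7] prove one-round bounds of $\sqrt2-1$ and 0.4955, and report that the optimal constant is $2(\sqrt{39}-6)\approx0.49$. Li, Liu and Vondrák [8] exceed 1/2 when a uniformly random set is worth noticeably less than $F^*/2$. Graph cuts can be read off from queries on pairs. For $\mathcal S_1$ as a whole, we know of no published oracle algorithm with a constant ratio above 1/2.

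**Learning and optimization from samples.** Coverage functions can be learned on most inputs under the uniform distribution [9], but such guarantees say nothing about the optimum. Under a cardinality constraint, coverage cannot be optimized from samples within any constant factor [10]. Theorem 5.1 is consistent with this, because its error is measured against the unconstrained maximum. Goemans et al. [11] study multiplicative approximation on all sets and prove polynomial lower bounds.

**Techniques.** Stobbe and Krause [12] decompose concave terms into threshold functions for minimization. Complex-analytic extrapolation appears in population recovery [13], and truncating a Taylor series after a change of variable follows Barvinok [14]. The ingredient added here is the dimension-free bound of Lemma 3.2. Theorem 5.3 uses Trevisan's rounding for directed cuts [15], mixed with a semidefinite algorithm in the manner of Goemans and Williamson's MAX SAT algorithm [16]. Theorem 5.4 adapts the hidden partition of [3].

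## 7 Conclusion and Future Work

For non-negative separable sums with bounded integer weights, the only obstacle to a near-optimal solution is computation, and independent random queries lose nothing in the polynomial-time ratio. We have not determined that ratio. Theorem 5.2 reduces the question to constraint satisfaction problems of bounded arity, where the methods of [17, 18] apply. Reducing the number of queries is also open, as is locating the weight bound at which near-optimal solutions stop being reachable.

## A Proofs of bounds on $\|F\|$ and $\tilde F$

**Proof of Lemma 2.1.** On the integers $0,\dots,w(V)$, a concave function is an affine function plus a non-negative combination of the functions $\min(\cdot,\theta)$ with $0<\theta<w(V)$. Terms whose group is a single element are affine, and we move them into $M$.

Consider a remaining term $G(A)=\min(w(A),\theta)$, with group size $n\ge2$. Put $\theta'=w(V)-\theta$. Then

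$$G(A)=\theta-[\theta-w(A)]_+=w(A)-[\theta'-w(V\setminus A)]_+ .$$

We use the form whose hinge has height $\tau=\min(\theta,\theta')\le Wn/2$.

Let $X$ be a uniformly random subset of $V$, and define $\nu(G)=E[G(X)]-\frac12(G(\emptyset)+G(V))$. This functional is linear and vanishes on affine functions. Pairing $X$ with its complement gives

$$\nu(G)=\tfrac12E\min\big(\tau,w(X),w(V\setminus X)\big).$$

Let $a$ be the number of group elements in $X$, and let $Z=\min(a,n-a)\le n/2$. The minimum above is at least $\min(\tau,Z)\ge2\tau Z/(Wn)$. Also $E[Z]\ge E[a(n-a)]/(n-1)=n/4$. Hence $\nu(G)\ge\tau/(4W)$.

Summing over terms gives a representation with $\sum_lc_l\theta_l\le4W\nu(F)\le4WF^*$. Its affine part $M=F+\sum_lc_lh_l$ takes values in $[0,5WF^*]$. Therefore $\|M\|_1=|M(\emptyset)|+\max M-\min M\le10WF^*$. ∎

**Proof of Lemma 3.1.** We use the following consequence of [3, Lemma 2.3]. Suppose elements are included independently, with probability $p$ inside an optimal set and $q$ outside it. Then the expected value is at least $p(1-q)F^*$.

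When an optimal set is perturbed, $1-p\le\varepsilon e^{-t}$ and $q\le\varepsilon e^t$. Since $E[e^{\pm t}]<2$, the first claim follows.

For $R$ we have $p=q=\sigma(t)$. With probability above 0.68 we have $|t|\le1$, and then $p(1-q)>0.19$. This gives the second claim. ∎

## B Proof of bound for CF-Learn

**Proof of Lemma 3.2.** Let $\beta=\pi/(4W)$. On $|\operatorname{Im}\zeta|\le\pi/2$, the function $\sigma$ is holomorphic and $|\sigma|\le1$. Hence $\Phi_F(s,\cdot)$ is holomorphic on the strip, and the affine part contributes at most $\|M\|_1$. It remains to show $|\Phi_h|\le2\theta$ for a hinge $h$ of height $\theta$.

For integers $a\ge0$, Fejér's formula gives

$$[\theta-a]_+=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{r=0}^{\theta-1}e^{ir\varphi}\Big|^2e^{i\varphi a}\,d\varphi .$$

The kernel is non-negative and has total mass $\theta$. Also, $e^{i\varphi w(V\setminus A)}$ is a unimodular constant times $e^{-i\varphi w(A)}$. So for both kinds of hinge it suffices to show $|\Phi_\chi|\le2$ for $\chi(A)=e^{i\varphi w(A)}$ and every real $\varphi$.

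Let $\alpha_j\in(-\pi,\pi]$ be the residue of $\varphi w_j$ modulo $2\pi$. The multilinear extension of $\chi$ at the point $(\sigma(\zeta_j))_j$ is

$$\prod_j\frac{1+e^{\zeta_j+i\alpha_j}}{1+e^{\zeta_j}}.\tag{1}$$

Writing $y=\operatorname{Im}\zeta$, we have

$$|1+e^{\zeta+i\alpha}|^2-|1+e^\zeta|^2=-4e^{\operatorname{Re}\zeta}\sin(y+\alpha/2)\sin(\alpha/2).\tag{2}$$

Call a residue *small* if $0<|\alpha_j|<\pi/W$. All small residues have the same sign. Indeed, for two of them, $\alpha_jw_{j'}$ and $\alpha_{j'}w_j$ are congruent modulo $2\pi$ and lie in $(-\pi,\pi)$. They are therefore equal, and both weights are positive. After complex conjugation if necessary, we may assume that all small residues are positive.

Let $0\le y\le2\beta$. There are two cases.

**Case 1:** $0\le\alpha_j\le\pi$. Then $y+\alpha_j/2\in[0,\pi]$, so both sines in (2) are non-negative.

**Case 2:** $-\pi<\alpha_j\le-\pi/W$. Then $y+\alpha_j/2\in[-\pi/2,0]$, so both sines are non-positive.

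Thus (1) has modulus at most 1 whenever every $\operatorname{Im}\zeta_j$ lies in $[0,2\beta]$.

Now fix $u$ with $|\operatorname{Im}u|<\beta$, and move the integral over $t$ from $\mathbb R$ to $\mathbb R+i\beta$. Cauchy's theorem permits this, because between these lines the integrand is the Gaussian density times a bounded holomorphic function. On the new line, $\operatorname{Im}(t+us_j)\in[0,2\beta]$ for every $j$, so (1) has modulus at most 1. The modulus of the Gaussian density grows by the factor $e^{\beta^2/2}<2$. Hence $|\Phi_\chi|\le2$. ∎

**Proof of Lemma 3.3.** By Lemma 3.2 and Cauchy's estimate, every Taylor coefficient of $\Phi_F(s,u(\lambda))$ has modulus at most $2\|F\|$. Since $1-\lambda_0\ge\varepsilon^{2W}$,

$$|P_F-\tilde F|\le\frac{2\|F\|\lambda_0^{k+1}}{1-\lambda_0}\le2\|F\|\varepsilon^{-2W}e^{-k\varepsilon^{2W}}\le\frac{\varepsilon\|F\|}{28W}.$$

For the second claim, define the likelihood ratio

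$$\Lambda_j(\zeta)=\frac{e^{\zeta\,1\{j\in R\}}}{1+\sigma(t)(e^\zeta-1)}.$$

It equals $\sigma(t+\zeta)/\sigma(t)$ if $j\in R$, and $(1-\sigma(t+\zeta))/(1-\sigma(t))$ otherwise. Therefore

$$\Phi_F(s,u)=E\Big[F(R)\prod_j\Lambda_j(us_j)\Big].$$

Let $a_j$ and $b_j$ be the even and odd parts of $\Lambda_j$, so that $\Lambda_j(us_j)=a_j(u)+b_j(u)s_j$. Define

$$Y_I(t,R)=\mathcal T\Big[\prod_{j\in I}b_j\prod_{j\notin I}a_j\Big].$$

This is computed by multiplying truncated power series. It vanishes for $|I|>k$, because $b_j(0)=0$.

If $|\lambda|\le1/(4N)$, then $|u|\le1/(3N)$ and $|e^{\pm u}-1|\le1/(2N)$. Hence $|\Lambda_j(\pm u)-1|\le1/N$, and the product inside $\mathcal T$ has modulus at most $(1+1/N)^N\le e$. This uniform bound lets us exchange $\mathcal T$ with the expectation, which gives the stated formula. Cauchy's estimate gives $|Y_I|\le e\sum_{r\le k}(4N)^r\le4(4N)^k$. ∎

**Proof of Theorem 5.1.** The polynomial $Q$ has at most $(2N)^k$ coefficients. By Lemma 3.3, each is an unbiased estimate of the corresponding coefficient of $P_F$, with standard deviation at most $4(4N)^kF^*/\sqrt m$. Thus $E\|Q-P_F\|_1\le\varepsilon^2F^*/2$. By Markov's inequality, with probability at least $1-\varepsilon$,

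$$\|Q-P_F\|_1\le\varepsilon F^*/2.\tag{3}$$

Lemmas 2.1 and 3.3 give $|P_F-\tilde F|\le\varepsilon F^*/2$, and the uniform bound follows.

On this event, Lemma 3.1 shows that a maximizer $A$ of $Q$ has $\tilde F(A)\ge(1-6\varepsilon)F^*$. Otherwise the output still has non-negative value. The expected value is therefore at least $(1-7\varepsilon)F^*$. ∎

## C Proof of bound for CF-Solve

**Proof of Lemma 4.1.** By the symmetry $A\leftrightarrow V\setminus A$, we may assume $h(A)=[\theta-w(A)]_+$. Let $J$ be a large integer and put $K=J^2$. Below, $o(1)$ tends to zero as $J\to\infty$, uniformly in $N$, $h$ and $s$.

*Step 1: reducing the height.* If $\theta\le J$, let $h_1=h$. Otherwise let $Z$ contain each element independently with probability $q=J/\theta$, and put

$$h_1(A)=q^{-1}E_Z[J-w(A\cap Z)]_+ .$$

This is a non-negative combination of hinges with $\sum_lc_l\theta_l=\theta$. The variable $X=w(A\cap Z)/q$ has mean $a=w(A)$ and variance at most $aW\theta/J$, and $h_1(A)=E[\theta-X]_+$.

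- If $a\le2\theta$, then $|h_1(A)-h(A)|\le E|X-a|\le\theta\sqrt{2W/J}$.
- If $a>2\theta$, then $h(A)=0$, and Chebyshev's inequality gives $h_1(A)\le2W\theta/J$.

So $|h_1-h|=o(1)\theta$ on all sets.

*Step 2: removing large groups.* Obtain $h'$ from $h_1$ by discarding all hinges with group size above $J^2$. A discarded hinge is nonzero only on sets that contain fewer than $J$ elements of its group. For real $|u|\le1$, the random set defining $\Phi$ has this property with probability at most

$$E_t\,P\big(\mathrm{Bin}(J^2,\sigma(t-1))<J\big)=o(1).$$

Hence $|\Phi_h-\Phi_{h'}|=o(1)\theta$ for these $u$.

*Step 3: passing to $P$.* By Lemma 3.2, the functions $\theta^{-1}(\Phi_h-\Phi_{h'})(s,u(\lambda))$ are holomorphic and bounded by 4 on the unit disc. By Step 2 they are $o(1)$ on $[-1/2,1/2]$. By Montel's theorem, any sequence of them with $J\to\infty$ has a locally uniformly convergent subsequence. The limit vanishes on an interval, so it is zero. Thus the first $k+1$ Taylor coefficients are $o(1)$, and $D=P_h-P_{h'}$ satisfies $\max_s|D(s)|=o(1)\theta$.

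*Step 4: passing to coefficients.* The multilinear polynomial $D$ has degree at most $k$ and involves only the group of $h$. It is invariant under permutations of elements of equal weight. Substitute one variable $y_r$ for all $s_j$ with $w_j=r$. Monomials that merge have equal coefficients, so the resulting polynomial in $y_1,\dots,y_W$ has coefficient norm exactly $\|D\|_1$. By multilinearity, it is bounded on $[-1,1]^W$ by $\max_s|D(s)|$.

Polynomials of degree at most $k$ in $W$ variables form a space of fixed finite dimension, on which all norms are equivalent. Hence $\|D\|_1=o(1)\theta$, and a large enough $J$ proves the lemma. ∎

**Proof of Theorem 5.2.** We first check that $\hat F$ is an explicit instance. Given $t$, Perturb forces each element in with probability $\sigma(t-u_0)$, forces it out with probability $1-\sigma(t+u_0)$, and otherwise leaves it unchanged. On a $K$-small hinge there are at most $3^K$ outcomes, and each leaves a $K$-small hinge or zero. So $\hat F\in\mathcal S_W$, its groups have size at most $K$, and it can be written down in polynomial time.

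By Lemma 3.1, each query has value at least $F^*/16$ with probability at least $1/16$. So with probability at least $1-2\varepsilon$, both (3) and $F^*/16\le U\le F^*$ hold. Assume that they do.

Take the representation of $F$ from Lemma 2.1 and replace each hinge as in Lemma 4.1. The result $G_0$ has cost at most $14WF^*\le224WU$, so it is feasible in line 2. It also satisfies $\|P_{G_0}-P_F\|_1\le\varepsilon F^*/2$. By (3), the minimizer $G$ has $\|P_G-Q\|_1\le\varepsilon F^*$.

Since $\|G\|\le224WF^*$, Lemma 3.3 gives $|\tilde G-P_G|\le8\varepsilon F^*$. On every set, therefore,

$$|\tilde G-\tilde F|\le|\tilde G-P_G|+|P_G-Q|+|Q-\tilde F|\le10\varepsilon F^* .$$

The shift $160\varepsilon U$ lies between $10\varepsilon F^*$ and $160\varepsilon F^*$. This proves the two-sided bound, and in particular $\hat F\ge0$.

By Lemma 3.1, line 4 then returns $A$ with $E[\hat F(A)]\ge\alpha(1-4\varepsilon)F^*$. Hence $E[\tilde F(A)]\ge(\alpha-174\varepsilon)F^*$. If the solver fails or exceeds its time bound, we use an arbitrary set. The exceptional event costs at most $2\varepsilon F^*$. ∎

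## D Proof of bound for unit weights

**Lemma D.1.** Let $a\ge b\ge1$ be integers, $x\in[0,1]^a$, $y\in[0,1]^b$ and $z=\min(\sum_jx_j,\sum_jy_j)$. Let $X$ and $Y$ count the successes in mutually independent trials with probabilities $\frac14+\frac{x_j}2$ and $\frac14+\frac{y_j}2$, respectively. Then $E\min(X,Y)\ge z/2$ if $a=b=1$, and $E\min(X,Y)\ge9z/16$ otherwise.

**Proof.** By lowering coordinates, we may assume that both sums equal $z\le b$. If $a=b=1$, the claim is $(\frac14+\frac z2)^2\ge\frac z2$, which holds. Otherwise, since $E[Y]=\frac b4+\frac z2$, we must show

$$L:=E[Y-X]_+\le\ell:=\frac b4-\frac z{16}.$$

Note that $\ell\ge3b/16$. For a fixed number of independent trials and a fixed mean, equal probabilities maximize the expectation of any convex function of the count [20]. We may therefore take $X\sim\mathrm{Bin}(a,r)$ and $Y\sim\mathrm{Bin}(b,p)$, with $r=\frac14+\frac z{2a}$ and $p=\frac14+\frac z{2b}$.

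**Case 1: $b=1$.** Here $L=p(1-r)^a$. If $a=2$, then $\ell-L=(1-z)^2(7-2z)/64\ge0$. If $a\ge3$, then $L\le\frac{27}{64}(\frac14+\frac z2)e^{-2z/3}$. This bound increases on $[0,1]$ and is below $3/16$ at $z=1$.

**Case 2: $b=2$.** Here $L=2pP(X=0)+p^2P(X=1)$ with $p\in[\frac14,\frac34]$. We show $L\le3/8$.

- If $a=2$, then $L=2v(1-v)$ with $v=p(1-p)\le1/4$.
- If $a=3$, then $r=\frac{2p}3+\frac1{12}$ and $\frac{2p}{3r}\le\frac67$. Hence $L\le3r(1-r)^2\cdot\big(p^2-\frac{4p}7+\frac{11}{14}\big)$. For $p\le5/8$, the two factors are at most $4/9$ and $0.82$. For $p\ge5/8$ we have $r\ge1/2$, and they are at most $3/8$ and $0.92$.
- If $a\ge4$, then $\mu=E[X]\ge2p+\frac12$. Padding with trials of probability zero and applying [20] again, we may replace $X$ by a Poisson variable. This gives
$$L\le e^{-\mu}(2p+p^2\mu)\le e^{-2p-1/2}\big(2p+\tfrac12p^2+2p^3\big).$$
The derivative of the last expression has the sign of $(1-p)(2-p+4p^2)>0$. So $L\le\frac{21}8e^{-2}<\frac38$.

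**Case 3: $b\ge3$.** The difference $X-Y$ has mean $\Delta=(a-b)/4$ and variance

$$v=\frac{3(a+b)}{16}+\frac z2-\frac{z^2}{4a}-\frac{z^2}{4b}.$$

By Cauchy–Schwarz, $L\le\frac12(\sqrt{v+\Delta^2}-\Delta)$. It therefore suffices to show $v\le4\ell^2+\ell(a-b)$.

As a function of $a$, the left side has slope at most $7/16$, and the right side has slope $\ell\ge9/16$. So we may take $a=b$. With $\xi=z/b$ and $b\ge3$,

$$\frac{4\ell^2-v}b\ge\frac34\Big(1-\frac\xi4\Big)^2-\frac38-\frac\xi2+\frac{\xi^2}2=\frac{24-56\xi+35\xi^2}{64}>0 .\qquad∎$$

**Proof of Theorem 5.3.** Write the explicit instance as

$$F(A)=M(A)+\sum_lc_l\min(|A\cap S_l|,\theta_l),$$

with $c_l\ge0$ and integers $0<\theta_l<|S_l|$. We use two standard facts [19].

- The base polytope of $F-F(\emptyset)$ contains a vector $y$ with $\sum_j\min(y_j,0)=\min F-F(\emptyset)$. This is Edmonds' min-max theorem.
- The base polytope of a sum of submodular functions is the sum of their base polytopes.

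The base polytope of $\min(|A\cap S_l|,\theta_l)$ is the convex hull of the indicators of the $\theta_l$-subsets $H\subseteq S_l$. Since $F\ge0$, a linear program finds a base $y$, decomposed by term, such that $M_0(A)=F(\emptyset)+y(A)$ is non-negative on all sets. With $T=S_l\setminus H$,

$$\min(|A\cap S_l|,\theta_l)-|A\cap H|=\min(|A\cap T|,|H\setminus A|).\tag{4}$$

So in polynomial time we can write $F$ as $M_0$ plus a non-negative combination of terms of the form (4). Let $F_1$ consist of $M_0$ and the terms with $|T|=|H|=1$, and let $F_2$ consist of the rest. Both are non-negative. Let $O$ maximize $F$. We construct two candidates.

*First candidate.* Extend $M_0$ affinely to $[0,1]^V$, and extend (4) as $\min\big(\sum_{j\in T}x_j,\sum_{j\in H}(1-x_j)\big)$. Maximize the resulting extension of $\frac12F_1+\frac9{16}F_2$ by linear programming. Then include each $j$ independently with probability $\frac14+\frac{x_j}2$. The affine part has expectation $\frac12M_0(x)+\frac12M_0(\frac12\mathbf 1)\ge\frac12M_0(x)$. By Lemma D.1, the total expected value is at least $\frac12F_1(O)+\frac9{16}F_2(O)$.

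*Second candidate.* The function $M_0$ is a non-negative combination of $1$, the $x_j$ and the $1-x_j$. After adding a source and a sink, maximizing $F_1$ is therefore a maximum directed cut problem. The algorithm of [16] has ratio at least 0.796 for that problem. Since $F_2\ge0$, its output has expected value at least $0.796F_1(O)$.

Choose the first candidate with probability 0.93 and the second otherwise. The expected value is at least

$$0.52072\,F_1(O)+0.523\,F_2(O)\ge0.5207F^* .$$

Theorem 5.2 with a small enough constant $\varepsilon$ gives the oracle statement. ∎

## E Lower bound for large weights

**Proof of Theorem 5.4.** Let $N=2n$, and let $O$ be a uniformly random $n$-subset of $V$. Put $x=|A\cap O|/n$ and $y=|A\setminus O|/n$, and define

$$F_0=(x+y)(2-x-y),\qquad F_O=F_0+c\,(x-y)^{14}\,1\{|x-y|>n^{-1/3}\}.$$

Both functions are non-negative. The function $F_0$ does not depend on $O$ and is at most 1, whereas $F_O^*=1+c$.

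*Membership in $\mathcal S_{n+1}$.* Let $\ell_r=x+ry$ for $r=0,\dots,14$. Since Vandermonde matrices are invertible, there are absolute constants $\kappa_r$ with $(x-y)^{14}=\sum_r\kappa_r\ell_r^{14}$. Define also

$$d=(n+1)|A\cap O|+|A\setminus O|,\qquad\ell_*=d/(n+1)^2,\qquad\gamma=10^{-4}.$$

Then

$$F_O=\Big[F_0+\gamma\ell_*^2+\gamma\sum_r\ell_r^2\Big]+\sum_r\Big[-\gamma\ell_r^2+c\kappa_r\ell_r^{14}\Big]+\Big[-\gamma\ell_*^2-c(x-y)^{14}1\{|x-y|\le n^{-1/3}\}\Big].$$

In the first bracket, the coefficients of $x^2$, $xy$ and $y^2$ are negative. It is thus an affine function plus a non-negative combination of the functions

$$-1\{j,j'\in A\}=\min(1,|A\cap\{j,j'\}|)-|A\cap\{j,j'\}|,$$

so it lies in $\mathcal S_1$.

Each bracket in the middle sum is concave in $\ell_r\in[0,15]$ once $c$ is a small enough absolute constant. It then lies in $\mathcal S_{14}$.

The integer $d$ ranges over $0,\dots,(n+1)^2-1$ and determines $(x,y)$, so the last bracket is a function of $d$. Its second differences are at most $-2\gamma(n+1)^{-4}+2cn^{-14/3}$, which is negative for large $n$. It is therefore concave in $d$, and $F_O\in\mathcal S_{n+1}$.

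*Indistinguishability.* For a fixed set $A$, the hypergeometric tail bound gives

$$P(|x-y|>n^{-1/3})\le2\exp(-n^{1/3}/2).$$

Fix the algorithm's random bits and run it on $F_0$. Its queries and its output do not depend on $O$. By a union bound, $F_O=F_0$ on all of these sets with probability $1-o(1)$. In that case the run on $F_O$ is identical and returns a set of value at most 1.

Averaging over the random bits and over $O$, some $F_O$ yields expected value at most $1+o(1)$, against an optimum of $1+c$. ∎
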